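# Incentive Collapse with False Alarms: One Reviewer Is Not Enough, but Two Are

Claude

*Autonomous unpublished manuscript*

## Abstract

Human review of AI output becomes harder to pay for as the AI's error rate $p$ falls. Yin, Su, and Li (2026) show that planted errors, called sentinels, sustain review at bounded cost. Their reviewer can miss an error but never overturns a correct answer. We ask what sentinels achieve when he can, using Wald's model of costly sequential evidence. To remove a fixed fraction of the AI's errors with a single report, the largest payment, measured in utility, must be of order $1/p$ at a fixed sentinel rate and $p^{-1/2}$ at the best rate. Revealing sentinels gradually lowers this to order $\log(1/p)$, and no protocol with one reviewer does better. With two independent reviewers, we construct an equilibrium whose payments stay bounded as $p\to0$. Our mechanisms use no ground truth on regular tasks. For mean estimation, we show that one-report auditing at a fixed rate has a variance floor that no improvement of the AI can remove, and we find the asymptotically optimal cost–variance tradeoff for one reviewer.

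## 1 Introduction

Many workflows ask a person to check an answer proposed by an AI system. Checking is costly and hard to observe, so it must be induced through pay. Bastani and Cachon (2025) showed that accuracy-based pay becomes arbitrarily expensive as the AI improves. Yin, Su, and Li (2026) call this *incentive collapse* and propose a remedy: make a fixed fraction $\rho$ of the displayed answers wrong on purpose, and pay a bonus for correcting them.

In their model, every correction is right. A reviewer who relies on judgment can also raise false alarms, and visual search experiments find that very frequent targets make false alarms more common (Wolfe and Van Wert, 2010). Even a few false alarms matter. If the AI errs once in ten thousand tasks, a reviewer who overturns one correct answer in a thousand makes the output worse.

Does sentinel auditing still overcome incentive collapse when the reviewer can be wrong in both directions? A sentinel bonus alone does not, since he can collect it by flagging everything. The natural repair is to pay him also for passing regular tasks. However, sentinels motivate him by making errors seem common, and a reviewer who thinks errors are common is convinced by weak evidence. The principal knows that the task is regular and needs a likelihood ratio of order $1/p$. She must therefore pay him to keep checking long after he is nearly certain.

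This paper determines what that costs and how to avoid it. We make four contributions.

1. We show that one-report sentinel auditing at a fixed rate suffers the original $1/p$ collapse. Tuning the rate improves this only to $p^{-1/2}$.
2. We prove a $\log(1/p)$ lower bound for every interactive protocol with one reviewer. We match it by revealing sentinels gradually, with the exact leading constant in expected pay for power utilities.
3. We show that two reviewers suffice for bounded payments. Interaction is essential: no fixed number of one-report reviewers suffices.
4. We derive the consequences for estimation under a budget.

### 1.1 Related Work

**Sentinels and Human Verification.** The closest work is Yin et al. (2026). Their impossibility results concern accuracy-based pay, while ours also cover sentinels. Rahman (2012) earlier used questions with known answers to motivate a monitor. Gan and Gan (2026) apply signal detection theory to human checking under automation, with a focus on skill retention.

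**Paying for Information.** Static contracts for unverifiable information under limited liability were characterized by Sharma et al. (2020) and Whitmeyer and Zhang (2023). Theorem 3.1 is a calculation in their setting in which sentinels let the principal choose the prior. We use the reduction of Wald's problem to a divergence cost due to Morris and Strack (2019), and we extend the tangent-line method of Caplin et al. (2022) to trees.

**Dynamic and Multi-Agent Contracts.** Gerardi and Maestri (2012) and Li and Libgober (2023) study dynamic contracts for a learning agent. Ely and Szydlowski (2020) use gradual disclosure to sustain effort. Gromb and Martimort (2007) compare one expert with two, and Bloedel and Segal (2024) study contracts that are dynamic across agents. In our setting the principal manufactures the private information that she later releases. To our knowledge, the resulting rates and our two interactive mechanisms are new.

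## 2 Problem Setup

A principal shows a reviewer one task with a proposed binary label. With probability $\rho\in[0,1)$ the task is a *sentinel*, whose label she has made wrong. Otherwise it is *regular*, and the label is the AI's, which is wrong with probability $p\in(0,1)$. Only the principal knows whether the task is a sentinel. Let $\omega=1$ if the displayed label is wrong and $\omega=0$ otherwise.

There are three kinds of task: correct ($C$), natural error ($N$), and sentinel ($S$). We rescale their probabilities to the *masses*
$$1,\qquad r=\frac{p}{1-p},\qquad s=\frac{\rho}{(1-\rho)(1-p)}.$$
The reviewer's prior odds of a wrong label are $m=r+s$.

The reviewer gathers evidence as in the continuous-time version of Wald (1947). He privately observes $X_t=\omega t+\xi_t$, where $\xi$ is a standard Brownian motion, at cost $\kappa/2$ per unit of time. His likelihood ratio is $Z_t=\exp(X_t-t/2)$. Sentinels thus look exactly like natural errors. If he works for a time $\tau$, which the principal does not observe, and is paid $W$, his payoff is $\mu(W)-\kappa\tau/2$.

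**Assumption 2.1.** The utility $\mu$ is continuous, strictly increasing, concave, and unbounded, with $\mu(0)=0$. In any given mechanism, payments are nonnegative and bounded.

A *mechanism* commits to a rate $\rho$, a payment rule, and a protocol with finitely many rounds and messages. The principal's messages may be random and may depend on whether the task is a sentinel. The reviewer may gather evidence between messages, and he chooses an optimal strategy. At the end of a regular task, the principal decides from the transcript whether to flip the label. In a *one-report* mechanism, the reviewer sends one message and receives none.

Our lower bounds allow payments to depend on $\omega$, as if the truth emerged after the decision. Our constructions never use $\omega$ on regular tasks.

Let $q$ be the probability of flipping a natural error and $\alpha$ that of flipping a correct label. For $\gamma\in(0,1)$, a mechanism is *$\gamma$-effective* if it removes a net fraction $\gamma$ of the AI's errors:
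$$p(1-q)+(1-p)\alpha\le(1-\gamma)p .$$
For $p\le\gamma$, this implies
$$q\ge\gamma,\qquad \alpha\le p. \tag{1}$$
Conversely, $q\ge1-\delta$ and $\alpha\le\delta p$ suffice, where $\delta=(1-\gamma)/2$.

We measure cost by the *stake* $M=\sup\mu(W)$ and by the *wage bill* per regular task, $\overline W=\mathbb E[W]/(1-\rho)$. Write $L=\log(1/p)$. Asymptotics are as $p\to0$, and implied constants may depend on the parameters held fixed.

The work itself is cheap. A reviewer who samples until $Z$ reaches $\delta$ or $1/(\delta p)$ is $\gamma$-effective. His expected effort cost on a regular task is at most $\kappa\log(1/\delta)+\kappa pL$, which is bounded. Any divergence below is therefore due to incentives.

## 3 Sentinel Payments Fail with a Single Reviewer

We begin with one-report mechanisms, which include the scheme of Yin et al. (2026) and every change to its payment rule.

**Theorem 3.1 (Failure of one-report auditing).** *Let $p\le\gamma/2$. Every $\gamma$-effective one-report mechanism satisfies*
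$$\mathbb E[\mu(W)\mid\omega=0]\ge\frac{\kappa\gamma^2m}{4p},\qquad \mathbb E[\mu(W)\mid\omega=1]\ge\frac{\kappa\gamma^2}{m}. \tag{2}$$
*Among such mechanisms:*

*(a) At a fixed rate $\rho>0$, we have $\overline W\ge(1-p)\,\mu^{-1}\big(\kappa\gamma^2\rho/(4p)\big)$, and the least stake is $\Theta(1/p)$.*

*(b) If $\rho$ is optimized, the least stake is $\Theta(p^{-1/2})$, attained with $\rho$ of order $\sqrt p$.*

*(c) If $\mu(w)=w^{1/\eta}$ with $\eta>1$, the least wage bill is $\Theta\big(p^{-\eta(\eta-1)/(2\eta-1)}\big)$.*

The two bounds in (2) pull in opposite directions. Rare sentinels require a large bonus to make the reviewer start checking. Common sentinels require a large forfeitable wage to keep him from flagging too early.

Interaction enlarges the principal's options considerably, but it does not remove the divergence.

**Theorem 3.2 (Failure of every single-reviewer protocol).** *Let $p\le\gamma$. Every $\gamma$-effective mechanism satisfies*
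$$\mathbb E[\mu(W)\mid\omega=0]\ge\kappa(\gamma-p)\log\frac\gamma p .$$
*In particular, $\overline W\ge(1-p)\,\mu^{-1}\big(\kappa(\gamma-p)\log(\gamma/p)\big)\to\infty$.*

Confirming one error takes about $\kappa L$ units of effort. The theorem says that pay of this order is needed on an average *correct* task. The reason is that the reviewer can save effort by occasionally treating a correct label as he would a wrong one, and the only available penalty is the loss of his wage.

The conclusion is not specific to Brownian evidence.

**Theorem 3.3 (Other inconclusive evidence).** *Suppose instead that the reviewer buys i.i.d. observations with law $Q_\omega$ at cost $c>0$ each, where $Q_0\ne Q_1$ have the same finite support. There is $c_0>0$, depending only on $c,Q_0,Q_1$, such that for all small $p$ every $\gamma$-effective mechanism has $\mathbb E[\mu(W)\mid\omega=0]\ge c_0\gamma L$.*

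## 4 Payments Robust to False Alarms

### 4.1 Gradually Revealed Sentinels

The principal wants the evidence to become overwhelming while the reviewer stays uncertain. She can arrange this by ruling out sentinels a few at a time.

In a *sentinel ladder*, each sentinel has a secret depth $k\in\{1,\dots,K\}$. Depth $k$ has mass $s_k>0$, with $\sum_ks_k=s$. On rung $k$, the reviewer either passes or flags the task.

- If he passes, the review ends. He receives utility $u_k$ on a regular task and nothing on a sentinel.
- If he flags a sentinel of depth $k$, it is revealed, and the review ends with utility $v_k$.
- If he flags any other task and $k<K$, he moves to rung $k+1$.
- If he flags a regular task on rung $K$, the label is flipped and he receives nothing.

Choose thresholds $1=b_0<b_1<\dots<b_K$ and $0<a_1\le\dots\le a_K$ with $a_k<b_{k-1}$. Put $t_k=s_k$ for $k<K$, $t_K=s_K+r$, and $m_k=\sum_{j\ge k}t_j$. With $a_{K+1}=b_K$ and $u_{K+1}=m_{K+1}=0$, define
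$$u_k=\kappa\Big[\log\frac{b_K}{a_k}+\sum_{j=k}^Kt_j(b_j-a_k)\Big], \tag{3}$$
$$s_kv_k=r(u_k-u_{k+1})+\kappa\Big[\frac1{a_k}-\frac1{a_{k+1}}+t_k\log\frac{b_k}{a_k}+m_{k+1}\log\frac{a_{k+1}}{a_k}\Big]. \tag{4}$$

**Theorem 4.1 (Effort on a ladder).** *These payments are nonnegative. On rung $k$, it is optimal to sample until $Z$ reaches $a_k$ or $b_k$, passing in the first case and flagging in the second. All optimal strategies give the same distribution of reports, and*
$$1-q\le\sum_{k=1}^K\frac{a_k}{b_{k-1}},\qquad\alpha\le\frac1{b_K}.$$

**Example 4.2.** Let $K=\lfloor\log_2(1/p)\rfloor$ and $a_k=\delta2^{k-1}/K$. For $k<K$, take $b_k=2^k$ and $s_k=s2^{-k}$. Take $b_K=1/(\delta p)$ and $s_K=s2^{1-K}$.

Each unconfirmed flag doubles the evidence and halves the remaining sentinel mass. After $k<K$ such flags, the principal's odds on a regular task are $r2^k$, while the reviewer's are $s+r2^k$. Her odds grow exponentially and his stay of constant order. Apart from terms proportional to $r$, each unconfirmed flag before the last rung lowers his wage by $\kappa(s+\log2)$, and the bonus on those rungs is $\kappa\big(K/(\delta s)+\log(4K/\delta)\big)$.

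**Theorem 4.3 (Optimality of ladders).**

*(a) For every fixed $\rho,\gamma\in(0,1)$, the ladder in Example 4.2 is $\gamma$-effective with stake $O(L)$. The least stake with one reviewer is therefore $\Theta(L)$.*

*(b) Let $\mu(w)=w^{1/\eta}$ with $\eta\ge1$. There are $(1-o(1))$-effective ladders with $\overline W=(1+o(1))(\kappa L)^\eta$. No $(1-o(1))$-effective single-reviewer mechanism has a smaller leading constant.*

For square-root utility, gradual revelation thus reduces the wage bill from order $p^{-2/3}$ to order $\log^2(1/p)$.

### 4.2 Two Reviewers

Now suppose two reviewers see the same task. Their Brownian motions are independent, and each communicates only with the principal. Effectiveness is evaluated at a Bayes–Nash equilibrium, and the stake bounds both reviewers' utilities.

On a ladder, the initial wage must cover every later deduction, because a reviewer can climb to the top by himself. With two reviewers, we let each continue only while *the other's* evidence supports continuing. On a correct label, each is then stopped at a constant rate whatever he reports, so a bounded wage covers his expected deductions. On a natural error, each keeps the other working. The principal stops sentinel tasks at rates that reset each reviewer's odds to $m$ after every round.

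**Theorem 4.4 (Two reviewers overcome the collapse).** *Fix $\rho,\gamma\in(0,1)$. There is a constant $M_0=M_0(\kappa,\rho,\gamma)$ such that, for all small $p$, some two-reviewer mechanism with sentinel rate $\rho$ and stake at most $M_0$ has a $\gamma$-effective equilibrium. All best responses to the other reviewer's equilibrium strategy give the same distribution of reports.*

Adding reviewers without interaction is not enough.

**Proposition 4.5.** *Fix $k$. If $k$ independent reviewers each send one message and receive none, every $\gamma$-effective equilibrium requires a stake of $\Omega(p^{-1/(2k)})$.*

## 5 Statistical Inference under a Budget

Yin et al. (2026) apply sentinels to active statistical inference (Zrnic and Candès, 2024). We consider the basic case of one stratum on which the AI predicts the label $0$. The target $\theta=\mathbb E[Y^{\rm true}]$ is then the AI's error rate. Reviewers are risk-neutral, so $\mu(w)=w$. The mechanism and strategies are based on the nominal value $p$, and the data are the transcripts.

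Let $P_0$ and $P_1$ be the transcript laws on correct labels and natural errors. A regular transcript has law $(1-\theta)P_0+\theta P_1$. Its Fisher information at $\theta=p$ is
$$I=\sum_t\frac{(P_1(t)-P_0(t))^2}{(1-p)P_0(t)+pP_1(t)}.$$
An expected budget $\mathcal B$ buys $n=\mathcal B/\overline W$ regular tasks. The Cramér–Rao bound is thus $\Gamma/\mathcal B$, where $\Gamma=\overline W/I$ is the price of a unit of information.

If $\overline F$ is the fraction of regular labels flipped, then
$$\hat\theta=\frac{\overline F-\alpha}{q-\alpha}$$
is unbiased for every $\theta$. It is asymptotically normal as $n\to\infty$.

**Theorem 5.1 (The price of information).**

*(a) Every one-report mechanism has $\Gamma\ge(1-p)\kappa\rho$.*

*(b) Every single-reviewer mechanism has $\Gamma\ge(1-p)\kappa pL$. The ladder of Theorem 4.3(b) attains $\mathcal B\operatorname{Var}(\hat\theta)=(1+o(1))\kappa pL$ at $\theta=p$.*

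*(c) The mechanism of Theorem 4.4 attains $\mathcal B\operatorname{Var}(\hat\theta)=O(p)$ at $\theta=p$.*

Without false alarms, fixed-rate auditing gives variance $O(p/\mathcal B)$, so a better AI yields more precise estimates. With false alarms, part (a) gives a floor of about $\kappa\rho/\mathcal B$. A ladder restores the gain up to an unavoidable logarithm, and a second reviewer restores its full order.

## 6 Conclusion

When reviewers can raise false alarms, the least stake is of order $1/p$ for one report at a fixed sentinel rate, $p^{-1/2}$ at the best rate, and $\log(1/p)$ for the best single-reviewer protocol. It is bounded with two reviewers.

Our analysis assumes known $p$ and $\kappa$ and settles pay task by task. Linking many tasks would let other earnings serve as a bond, which we do not study. The constant in Theorem 4.4 is large, and we do not claim that its equilibrium is unique. Separation of the reviewers is essential: two risk-neutral reviewers who pool their evidence and pay form a single agent, to whom Theorem 3.2 applies.

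## Impact Statement

These results are theoretical and have not been tested on people. A ladder withholds pay on the rare regular tasks that are flagged to the top, even when the reviewer is right. Any deployment should disclose this and add a guaranteed wage.

## References

- Bastani, H. and Cachon, G. (2025). The human-AI contracting paradox. Working paper.
- Bloedel, A. and Segal, I. (2024). The proper (scoring rule) approach to incentivizing information acquisition. Working paper.
- Caplin, A., Dean, M., and Leahy, J. (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. *Journal of Political Economy*.
- Ely, J. and Szydlowski, M. (2020). Moving the goalposts. *Journal of Political Economy*.
- Gan, L. and Gan, E. (2026). Maintaining human verification capacity under automation. arXiv:2609.38459.
- Gerardi, D. and Maestri, L. (2012). A principal-agent model of sequential testing. *Theoretical Economics*.
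- Gromb, D. and Martimort, D. (2007). Collusion and the organization of delegated expertise. *Journal of Economic Theory*.
- Li, Y. and Libgober, J. (2023). Incentivizing forecasters to learn: Summarized vs. unrestricted advice. arXiv:2310.19147.
- Morris, S. and Strack, P. (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.
- Rahman, D. (2012). But who will monitor the monitor? *American Economic Review*.
- Sharma, S., Tsakas, E., and Voorneveld, M. (2020). Procuring unverifiable information. Working paper.
- Wald, A. (1947). *Sequential Analysis*. Wiley.
- Whitmeyer, M. and Zhang, K. (2023). Buying opinions. arXiv:2202.05249.
- Wolfe, J. and Van Wert, M. (2010). Varying target prevalence reveals two dissociable decision criteria in visual search. *Current Biology*.
- Yin, Q., Su, Z., and Li, S. (2026). Overcoming the incentive collapse paradox. *ICML*. arXiv:2603.27049.
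- Zrnic, T. and Candès, E. (2024). Active statistical inference. *ICML*.

## A Proofs

Write $\mathbb P_\omega$ and $\mathbb E_\omega$ for probability and expectation under drift $\omega$. We use three standard facts.

- **Change of measure.** If an event $E\subseteq\{\tau<\infty\}$ is determined by the stopping time $\tau$, then $\mathbb P_1(E)=\mathbb E_0[Z_\tau;E]$.
- **Wald's identities.** When the respective mean of $\tau$ is finite, $\mathbb E_0\tau/2=-\mathbb E_0\log Z_\tau$ and $\mathbb E_1\tau/2=\mathbb E_1\log Z_\tau$. These are the two Kullback–Leibler divergences between the stopped laws.
- **Exit probabilities.** From $z\in(a,b)$, the process $Z$ reaches $b$ first with $\mathbb P_0$-probability $(z-a)/(b-a)$. It reaches $a$ first with $\mathbb P_1$-probability at most $a/z$.

Payoffs below are weighted by the masses $1,r,s$, which only rescales them.

### A.1 Proof of Theorem 3.1 and Theorem 3.2

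For a full or partial transcript $t$, let $g_0(t)$ be the product of the probabilities of the principal's moves in $t$ on a regular task. Let $g_S(t)$ be the same product on a sentinel, and put $g_1=rg_0+sg_S$. Let $\sigma_\omega(t)$ be the probability that the reviewer sends his messages in $t$ when he is fed hers and the drift is $\omega$. Then $P_\omega=g_0\sigma_\omega$. Define the Jeffreys divergence
$$J=\sum_t(P_1-P_0)\log(P_1/P_0).$$
All sums run over full transcripts.

**Lemma A.1.** *Under an optimal strategy,*
$$\mathbb E[\mu(W)\mid\omega=0]\ge\kappa J+\kappa\sum_tg_1\frac{(\sigma_1-\sigma_0)^2}{\sigma_0},\qquad m\,\mathbb E[\mu(W)\mid\omega=1]\ge\kappa\sum_tg_0\frac{(\sigma_1-\sigma_0)^2}{\sigma_1}.$$

*Proof.* **Step 1.** After a message that is impossible on a regular task, the reviewer knows that $\omega=1$ and can simulate further evidence for free. We may therefore assume that he stops sampling there. At all other histories he responds in finite time under both drifts, since both have positive probability and his expected cost is finite. By change of measure, $\sigma_0$ and $\sigma_1$ have the same support. We restrict sums to it.

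Call $\sigma$ a *plan* if it is the product of the reviewer's conditional message probabilities along each transcript. Equivalently, $\sigma$ is nonnegative, equals $1$ on the empty transcript, is unchanged by the principal's moves, and splits additively over the reviewer's messages. Plans thus form a convex set. Every plan satisfies $\sum g_0\sigma=1$ and $\sum g_1\sigma=m$.

Let $U_\omega(t)\ge0$ be the expected utility of pay given $t$ and $\omega$. By Wald's identities and data processing, applied to each kind of task, the reviewer's payoff is at most
$$\Pi(\sigma_0,\sigma_1)=\sum_tg_0\sigma_0\Big(U_0-\kappa\log\frac{\sigma_0}{\sigma_1}\Big)+\sum_tg_1\sigma_1\Big(U_1-\kappa\log\frac{\sigma_1}{\sigma_0}\Big).$$

**Step 2.** Every pair of plans with a common support attains $\Pi$. Decompose each choice of message into binary choices. Suppose an option should have probabilities $0<x_0<x_1<1$ under the two drifts, and the current likelihood ratio is $z$. Sample until $Z$ reaches $zx_1/x_0$ or $z(1-x_1)/(1-x_0)$, and take the option in the first case. If $x_0=x_1$, toss a coin. This generates the plans and ends with $Z=\sigma_1(t)/\sigma_0(t)$. Wald's identities give payoff exactly $\Pi$.

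**Step 3.** The optimal pair therefore maximizes $\Pi$. Put $\Delta=\sigma_1-\sigma_0$ and replace $\sigma_0$ by $\sigma_0+\varepsilon\Delta$. Differentiating at $\varepsilon=0$ and using $\sum g_0\Delta=\sum g_1\Delta=0$ gives
$$\sum_tg_0\Delta\,U_0+\kappa J+\kappa\sum_tg_1\frac{\Delta^2}{\sigma_0}\le0 .$$
The first claim follows because $\sum g_0\sigma_1U_0\ge0$. Replacing $\sigma_1$ by $\sigma_1-\varepsilon\Delta$ instead gives
$$-\sum_tg_1\Delta\,U_1+\kappa\sum_tg_1\Delta\log\frac{\sigma_1}{\sigma_0}+\kappa\sum_tg_0\frac{\Delta^2}{\sigma_1}\le0 .$$
The middle sum and $\sum g_1\sigma_0U_1$ are nonnegative, which yields the second claim. ∎

*Proof of Theorem 3.2.* Data processing for the decision to flip, together with (1), gives
$$J\ge(q-\alpha)\log\frac{q(1-\alpha)}{\alpha(1-q)}\ge(\gamma-p)\log\frac\gamma p.$$
Apply Lemma A.1. The bound on the wage bill follows from Jensen's inequality and
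$$\overline W=(1-p)\big(\mathbb E[W\mid\omega=0]+m\,\mathbb E[W\mid\omega=1]\big). \tag{5}$$
∎

*Proof of Theorem 3.1.* With one report, $g_0=1$ and $g_1=m$. Lemma A.1 gives
$$\mathbb E[\mu(W)\mid\omega=0]\ge\kappa m\,\chi^2(P_1\|P_0),\qquad\mathbb E[\mu(W)\mid\omega=1]\ge\frac\kappa m\,\chi^2(P_0\|P_1). \tag{6}$$
By data processing, these divergences are at least $(q-\alpha)^2/\alpha$ and $4(q-\alpha)^2$, respectively. Since $q-\alpha\ge\gamma/2$ and $\alpha\le p$, we obtain (2).

The lower bounds in (a) follow from $m\ge\rho$. Multiplying the two inequalities in (2) gives $M\ge\kappa\gamma^2/(2\sqrt p)$, as required for (b). For (c), equation (5) gives $\overline W=\Omega\big((m/p)^\eta+m^{1-\eta}\big)$. Use the first term when $m\ge p^{\eta/(2\eta-1)}$ and the second otherwise. The matching upper bounds are in Section A.4. ∎

### A.2 Proof of Theorem 3.3

Let $R=Q_1/Q_0$, and choose $\Lambda>1$ with $1/\Lambda\le R\le\Lambda$. In Steps 1 and 2, fix an optimal pure strategy. Their conclusion (8) extends to optimal mixed strategies by averaging.

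A history $h$ now records both observations and messages. We consider histories reached by the strategy with $g_0(h)>0$. Let $V_\omega(h)$ be $g_\omega(h)$ times the expected utility of pay minus future sampling costs, when the strategy continues from $h$ in state $\omega$. The reviewer can deviate by fabricating observations and feeding them to his strategy. If his genuine observations have likelihood ratio $z$, his continuation payoff from the record $h$ is $V_0(h)+zV_1(h)$, multiplied by their $Q_0$-probability.

**Step 1.** Suppose he is about to sample at $h$, whose recorded likelihood ratio is $z_h$. Define
$$\Delta_0(h)=\sum_x(Q_0-Q_1)(x)\,V_0(hx),\qquad\Delta_1(h)=\sum_x(Q_1-Q_0)(x)\,V_1(hx).$$
Fabricating this observation from $Q_1$ is unprofitable, so $\Delta_0(h)\ge c\,g_0(h)$.

Take $x,y$ with $R(y)<1<R(x)$. Recording either in place of the other is unprofitable, so
$$z_hR(y)\,[V_1(hx)-V_1(hy)]\le V_0(hy)-V_0(hx)\le z_hR(x)\,[V_1(hx)-V_1(hy)].$$
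The bracket is thus nonnegative, and $z_h$ times it is at most $\Lambda[V_0(hy)-V_0(hx)]$. Summing with weights $(Q_1-Q_0)(x)\,(Q_0-Q_1)(y)$ gives $z_h\Delta_1(h)\le\Lambda\Delta_0(h)$. Hence
$$\Delta_0(h)-z\Delta_1(h)\ge\tfrac c2\,g_0(h)\qquad\text{for }0<z\le z_h/(2\Lambda). \tag{7}$$

**Step 2.** Let $\widetilde{\mathbb P}$ be the law of the interaction on a natural error, with an infinite sequence of observations drawn in advance. Let $\tau$ be the number used. Let $H_k$ be the history just after observation $k$, or the final history if $\tau<k$, with $H_0$ empty. Put $D_k=V_0(H_k)/g_0(H_k)$.

Fabricating all remaining observations from $Q_1$ loses nothing when $\omega=1$ and yields a nonnegative payoff when $\omega=0$. Optimality therefore implies $D_k\ge0$.

By the law of large numbers, choose $n$ so that $n-1$ observations from $Q_1$ have likelihood ratio at least $2\Lambda$ with probability at least $1/2$. Let $G_k$ be this event for observations $k+1,\dots,k+n-1$.

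At $H_k$, consider fabricating the next $n$ requested observations from $Q_1$ and then resuming genuine sampling. This loses nothing when $\omega=1$. When $\omega=0$, it replaces $D_k$ by $\widetilde{\mathbb E}[D_{k+n}\mid H_k]$.

Now modify this deviation. If the first $n-1$ fabricated observations satisfy $G_k$, and the last is requested at a history $h$ with $g_0(h)>0$, draw it from $Q_0$ instead. The genuine likelihood ratio $z$ is then at most $z_h/(2\Lambda)$, and the gain at $h$ is the left side of (7). Since the modified deviation is also unprofitable,
$$D_k-\widetilde{\mathbb E}[D_{k+n}\mid H_k]\ge\tfrac c2\,\widetilde{\mathbb P}(G_k,\ \tau\ge k+n\mid H_k).$$
Summing over $k=0,n,\dots,(K-1)n$ and using $D_{Kn}\ge0$ gives, for every $K$,
$$\mathbb E[\mu(W)\mid\omega=0]\ge D_0\ge\frac c2\sum_{j<K}\widetilde{\mathbb P}(G_{jn},\ \tau\ge Kn). \tag{8}$$

**Step 3.** Take $K=\lfloor\log(\gamma/(2p))/(n\log\Lambda)\rfloor$. On a natural error, the probability of flipping with $\tau<Kn$ is at most $\Lambda^{Kn}\alpha\le\gamma/2$. Thus $\widetilde{\mathbb P}(\tau\ge Kn)\ge\gamma/2$.

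The $K$ events $G_{jn}$ are independent. By Hoeffding's inequality, at least $K/4$ of them occur except with probability $e^{-K/8}$. The right side of (8) is therefore at least $(cK/8)(\gamma/2-e^{-K/8})$, which proves the theorem. ∎

### A.3 Proof of Theorem 4.1

We first prove a lemma that also serves for two reviewers. Consider a finite rooted tree with a level $z_h>0$ at each node and level $1$ at the root. Each internal node has two children, one at a lower level and one at a higher level.

At an internal node the reviewer names a child. The principal then either ends the review or continues from that child, and she always ends it at a leaf. Given the kind of task and the reports, her decisions are independent of his evidence.

For a non-root node $h$, let $d_h^C,d_h^N,d_h^S$ be the masses on which the review ends at $h$ if his reports follow the path to $h$. Put $d_h^1=d_h^N+d_h^S$. Assume that $d_h^1>0$ always and that $d_h^C>0$ at leaves. Ending at $h$ pays utility $u_h$ on a regular task and $v_h$ on a sentinel. Define
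$$A_h=\kappa\big[d_h^C(1-\log z_h)-d_h^1z_h\big],\qquad B_h=\kappa\big[d_h^1(1+\log z_h)-d_h^C/z_h\big].$$

**Lemma A.2.** *Suppose that each of the sums*
$$\sum_h(d_h^Cu_h-A_h),\qquad\sum_h(d_h^Nu_h+d_h^Sv_h-B_h)$$
*has the same value along all root-to-leaf paths. Then it is optimal to sample until $Z$ reaches the level of a child and to name that child. All optimal strategies give the same distribution of reports.*

*Proof.* A strategy is described by the path it would follow if never stopped. Let $E_h$ be the event that $h$ is on this path, and let $\tau_h$ be the time at which $h$ is named. Leaves have positive mass in both states, so we may restrict attention to strategies whose whole path takes finite expected time under both drifts.

For each kind of task, the actual ending time is a randomized stopping time. By Wald's identities and change of measure, the total effort cost is
$$\sum_h\mathbb E_0[\psi_h(Z_{\tau_h});E_h],\qquad\text{where }\psi_h(z)=\kappa(d_h^1z-d_h^C)\log z.$$
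The function $\psi_h$ is strictly convex, and its tangent at $z_h$ is $A_h+B_hz$.

By the hypothesis on path sums, the utility of pay equals a constant plus
$$\sum_h\big[A_h\mathbb P_0(E_h)+B_h\mathbb P_1(E_h)\big]=\sum_h\mathbb E_0[A_h+B_hZ_{\tau_h};E_h].$$
The payoff is thus at most that constant, with equality exactly when $Z_{\tau_h}=z_h$ almost surely on each $E_h$. The stated strategy achieves this.

Every optimal strategy consequently has $\mathbb P_1(E_h)=z_h\mathbb P_0(E_h)$. Under each drift, the probabilities of two siblings sum to that of their parent. These equations determine all the probabilities recursively. ∎

*Proof of Theorem 4.1.* Passing on rung $k$ is a leaf at level $a_k$, with $d^C=1$, $d^N=r$, and $d^1=m_k$. Flagging is a node at level $b_k$, with $d^S=s_k$ and $d^1=t_k$. It has $d^C=0$ for $k<K$ and $d^C=1$ for $k=K$.

For the path that passes on rung $k$, the two sums in Lemma A.2 are
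$$u_k-\kappa(1-\log a_k-m_ka_k)+\kappa\sum_{j<k}t_jb_j$$
and
$$ru_k-\kappa\Big[m_k(1+\log a_k)-\frac1{a_k}\Big]+\sum_{j<k}\big[s_jv_j-\kappa t_j(1+\log b_j)\big].$$
The same expressions with $k=K+1$ describe the path that always flags. Equation (3) makes the first independent of $k$. Equation (4) says that consecutive values of the second agree. So Lemma A.2 applies.

The $u_k$ decrease to $u_{K+1}=0$, and hence every term in (4) is nonnegative. On a natural error, rung $k$ starts at $b_{k-1}$ and ends in a pass with probability at most $a_k/b_{k-1}$. Finally, flipping occurs at $Z=b_K$, so $\alpha=q/b_K$. ∎

### A.4 Proof of Theorem 4.3 and the Upper Bounds in Theorem 3.1

Each logarithm in (4) is at most $\log(b_K/a_1)\le u_1/\kappa$, and $r\le m_k$. Hence
$$u_k\le u_1\le\kappa\Big[\log\frac{b_K}{a_1}+\sum_jt_jb_j\Big],\qquad v_k\le\frac{\kappa}{a_ks_k}+\frac{2m_k}{s_k}u_1. \tag{9}$$

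**One report.** Take $K=1$, $a_1=\delta$, $b_1=1/(\delta p)$, and $s\ge p$. This is $\gamma$-effective. By (9), $u_1=O(L+s/p)$ and $v_1=O(1/s+u_1)$. Parts (a), (b), and (c) of Theorem 3.1 follow by taking, respectively, $\rho$ fixed, $s=\sqrt p$, and $s=p^{\eta/(2\eta-1)}$. For (c), use $\overline W\le u_1^\eta+sv_1^\eta$.

**Theorem 4.3(a).** In Example 4.2, $\sum_ka_k/b_{k-1}=\delta$ and $1/b_K=\delta p$, so the ladder is $\gamma$-effective. Since $p\le2^{-K}<2p$, we have, uniformly in $k$,
$$t_kb_k=O(1),\qquad m_k/s_k=O(1),\qquad 1/(a_ks_k)=O(K).$$
Thus (9) gives $M=O(L)$. Theorem 3.2 gives the matching lower bound.

**Theorem 4.3(b).** Put $\ell=\log L$, $s_k=2^{-k}/(\ell L)$, and $a_k=2^{k-1}/\ell$. Let $K$ be the largest integer with $s_K\ge p$, so that $K\le2L$ and $s_K<2p$. Take $b_k=2^kL$ for $1\le k<K$, and $b_K=\ell/p$. These thresholds are admissible for small $p$.

Theorem 4.1 gives $1-q\le1/\ell+K/(\ell L)\le3/\ell$ and $\alpha\le p/\ell$. The ladder is therefore $(1-4/\ell)$-effective. Moreover, $t_kb_k=1/\ell$ for $k<K$, $t_Kb_K\le4\ell$, and $m_k\le4s_k$. By (9),
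$$u_1\le(1+o(1))\kappa L,\qquad v_k=O(\ell^2L).$$
Since $s\le1/(\ell L)$, we get $\overline W\le u_1^\eta+s\max_kv_k^\eta\le(1+o(1))(\kappa L)^\eta$. Theorem 3.2 with $\gamma\to1$ gives the matching lower bound. ∎

### A.5 Proof of Theorem 4.4

**Step 1: Reports.** Choose $a\in(0,1/2)$ so small that $\phi=2a^{2/9}<1$ and $\phi/(1-\phi)\le\delta/2$. Put $b=a^{-8}$ and $\lambda=a/2$. Let $K$ be the largest integer with
$$m(\lambda/b)^{K-1}\ge4r. \tag{10}$$
For small $p$, we have $K\ge1$.

In each of at most $K$ rounds, every active reviewer reports a factor $a$ or $b$. The level of a report history is the product of its factors. An *honest* reviewer samples until $Z$ has changed by one of these factors and reports it. If he were never stopped, his reports would be i.i.d. given $\omega$. Let $Y_k$ be the product of the first $k$.

Let $G_k$ be the event that $Y_j\ge\lambda^{-j}$ for all $j\le k$. Since $\mathbb E_0Y_k=1$, Markov's inequality gives $\mathbb P_0(G_k)\le\lambda^k$. Starting from the sure event $E_0$, define
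$$E_k=G_k\cup\big(E_{k-1}\cap\{\text{independent coin }k\text{ lands heads}\}\big).$$
Because $G_k\subseteq G_{k-1}\subseteq E_{k-1}$, the biases of the coins can be chosen successively so that $\mathbb P_0(E_k)=\lambda^k$. The events $E_k$ are nested. The principal tracks copies $G_k^i$ and $E_k^i$ for each reviewer $i$, using independent private coins.

**Step 2: Regular tasks.** After round $k<K$, an active reviewer $i$ is treated as follows. If his partner $j$ was active in that round, $i$ continues exactly when $E_k^j$ holds. Otherwise he continues with probability $\lambda$, by a fresh coin. He is told only whether he continues. The label is flipped if both reviewers complete $K$ rounds and $Y_K^1Y_K^2\ge1/(\delta p)$.

Suppose the label is correct and $j$ is honest. Fix any reports of $i$ and the coins defining $E^i$. Let $n$ be the first index at which $E_n^i$ fails, with $n=\infty$ if there is none. For $k\le n$, reviewer $i$ continues after round $k$ exactly on $E_k^j$. For $k>n$, he needs $E_n^j$ and $k-n$ further heads. In both cases the probability is $\lambda^k$, whatever he reports.

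For a report history $h$ of length $k<K$, the correct mass that continues is therefore $c_h=\lambda^k$. Let $n_h\le r$ be the natural-error mass that continues when the partner is honest. At the root $n_h=r$. At leaves, put $c_h=n_h=0$.

**Step 3: Sentinels.** Put $w_h=mc_h/z_h$. On a sentinel, the principal treats the reviewers separately, and stops each so that the sentinel mass continuing at $h$ is $w_h-n_h$.

We check that this is feasible. At the root the prescribed mass is $m-r=s$. At internal nodes, (10) gives $w_h\ge4r$, so it is positive. If $h$ has parent $h'$, then $c_h\le c_{h'}/2$ and $w_h\le(\lambda/a)w_{h'}=w_{h'}/2$. In the notation of Lemma A.2,
$$\tfrac12c_{h'}\le d_h^C\le c_{h'},\qquad\tfrac12w_{h'}\le d_h^1\le w_{h'},\qquad 0\le d_h^N\le r\le\tfrac14w_{h'}\le d_h^S. \tag{11}$$
The prescribed sentinel mass thus decreases along every path, and independent stopping coins implement it.

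**Step 4: Payments.** Let $x=z_h/z_{h'}\in\{a,b\}$, and set
$$U=2\kappa(mb+\log b),\qquad V=U+2\kappa\Big(\frac1{ma}+\log b\Big).$$
Define $u_h$ and $v_h$ by
$$d_h^Cu_h=Ud_h^C-\kappa d_h^1z_h-\kappa c_{h'}\log x,$$
$$d_h^Nu_h+d_h^Sv_h=Vd_h^1-\kappa d_h^C/z_h+\kappa w_{h'}\log x. \tag{12}$$
Put $\Phi_h=c_h(U-\kappa+\kappa\log z_h)$ and $\Psi_h=w_h(V-\kappa-\kappa\log z_h)$. Substituting $d_h^C=c_{h'}-c_h$ and $d_h^1=w_{h'}-w_h$ gives
$$d_h^Cu_h-A_h=\Phi_{h'}-\Phi_h,\qquad d_h^Nu_h+d_h^Sv_h-B_h=\Psi_{h'}-\Psi_h.$$
Both $\Phi$ and $\Psi$ vanish at leaves, so the path sums telescope to constants. By Lemma A.2, honesty is a best response to honesty, and all best responses have the same distribution of reports.

It remains to bound the payments. By (11) and $w_{h'}z_{h'}=mc_{h'}$,
$$d_h^1z_h\le mb\,c_{h'},\qquad d_h^C/z_h\le w_{h'}/(ma).$$
Also $|\log x|\le\log b$. Hence $0\le u_h\le2U$. The right side of (12) lies between $Uw_{h'}/2$ and $(V+\kappa\log b)w_{h'}$, while $0\le d_h^Nu_h\le Uw_{h'}/2$. Therefore $0\le v_h\le4(V+\kappa\log b)$. Since $m\to\rho/(1-\rho)$, these bounds are uniform for small $p$.

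**Step 5: Accuracy.** Apply Markov's inequality to the reviewers' unstopped report sequences. As $\mathbb E_0[Y_K^1Y_K^2]=1$, we get $\alpha\le\delta p$.

Under drift $1$, a reported factor $x$ equals $a$ with probability at most $a$. Thus
$$\mathbb E_1\big[(a^6x)^{-1/9}\big]\le a\cdot a^{-7/9}+a^{2/9}=\phi.$$
Markov's inequality gives $\mathbb P_1(Y_k<a^{-6k})\le\phi^k$. By a union bound, with probability at least $1-\delta$ both reviewers have $Y_k\ge a^{-6k}$ for every $k$.

On this event, both $G_K^i$ hold because $\lambda\ge a^2$, so both reviewers complete all rounds. The maximality of $K$ gives $a^{-10K}\ge(b/\lambda)^K>m/(4r)$. Hence, for small $p$,
$$Y_K^1Y_K^2\ge a^{-12K}\ge\Big(\frac m{4r}\Big)^{6/5}\ge\frac1{\delta p}.$$
So $q\ge1-\delta$, and the equilibrium is $\gamma$-effective. ∎

### A.6 Proof of Proposition 4.5

Let $p\le\gamma/2$. Given the others' strategies, each reviewer $i$ faces a one-report mechanism, so (6) applies to his report laws $P_\omega^i$. The reports are independent given $\omega$.

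The joint laws have total variation distance at least $q-\alpha\ge\gamma/2$. Some reviewer's laws therefore have distance at least $\gamma/(2k)$, and for him $\chi^2(P_0^i\|P_1^i)\ge\gamma^2/k^2$. The second inequality in (6) gives $m\ge\kappa\gamma^2/(k^2M)$. The first then gives $\chi^2(P_1^i\|P_0^i)\le(kM/(\kappa\gamma))^2$ for every $i$. Since $1+\chi^2$ is multiplicative over independent reports,
$$\frac{\gamma^2}{p}\le\frac{q^2}{\alpha}\le1+\chi^2(P_1\|P_0)\le\Big(1+\frac{k^2M^2}{\kappa^2\gamma^2}\Big)^k .$$
This implies $M=\Omega(p^{-1/(2k)})$. ∎

### A.7 Proof of Theorem 5.1

For (a), note that $I\le\chi^2(P_1\|P_0)/(1-p)$. Equations (5) and (6) give $\Gamma\ge(1-p)^2\kappa m\ge(1-p)\kappa\rho$.

For (b), we claim that for all positive $z\ne1$,
$$(1-p+pz)\,\frac{\log z}{z-1}\ge pL .$$
For $z<1$, the left side is at least $1-p\ge pL$. For $1<z\le1/p$, it is at least $L/(1/p-1)\ge pL$, since $\log z/(z-1)$ is decreasing. For $z>1/p$, it is at least $p\log z\ge pL$.

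Applying the claim termwise with $z=P_1(t)/P_0(t)$ gives $J\ge pL\,I$. Lemma A.1 and (5) give $\overline W\ge(1-p)\kappa J$, which proves the lower bound.

Finally, at $\theta=p$ a regular label is flipped with probability $\alpha+p(q-\alpha)$, so
$$\mathcal B\operatorname{Var}(\hat\theta)\le\overline W\,\frac{\alpha+p(q-\alpha)}{(q-\alpha)^2}.$$
For the ladder of Theorem 4.3(b), we have $q\to1$, $\alpha=o(p)$, and $\overline W=(1+o(1))\kappa L$. Together with the Cramér–Rao bound, this completes (b). For two reviewers, $q\ge\gamma$, $\alpha\le p$, and the total wage bill is bounded, which gives (c). ∎
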